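# Sparse Vector Coding Achieves Capacity with Every Incoherent Tight Codebook

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse vector coding (SVC) sends a packet as an equal-power sum of columns of a spreading codebook. Deterministic codebooks of low correlation, such as the second-order Reed–Muller (SORM) matrix, have been suggested for SVC, but capacity theorems for such codes rely on random codebooks. In this paper, we show that this randomness is unnecessary. For every highly overcomplete, nearly tight codebook with small correlations, SVC of rate $R$ with $Q$-PSK values has mutual information $\min\{R,\log(1+\mathsf{SNR})\}$ per resource, up to $\pi^2\mathsf{SNR}/(3Q^2)+o(1)$. If $Q$ grows, however slowly, a vanishing fraction of parity bits then gives vanishing block error rate up to capacity. With the SORM matrix or mutually unbiased bases, the same code attains the white-input capacity of every linear channel of bounded gain. The decoder is exhaustive.

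## I. Introduction

Sparse vector coding was introduced by Ji, Park, and Shim [1] for reliable low-latency transmission. The packet selects $K$ of the $N$ columns of an $m\times N$ codebook, and their sum is sent over $m$ resources. The error bound of [1] sees the codebook through its largest column correlation, which led the authors to suggest the deterministic SORM matrix. Their calculation is made for $K=2$, where the two terms lie on the real and imaginary axes. At a positive rate, $K$ is of order $m/\log N$ and the terms interfere. Whether low correlation still gives a good code is then a different question.

This paper answers it affirmatively. Under optimal decoding and with a slowly growing phase alphabet, low correlation and tightness suffice to reach the Shannon capacity. The codebook is fixed, all terms have equal power, and there is no spatial coupling. Since nothing is tuned to the channel, a single SORM code serves all linear channels of bounded gain.

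The closest results concern random codebooks. Joseph and Barron [2] proved that equal-power sparse superposition codes with a Gaussian matrix achieve capacity. The Bernoulli case is treated in [3], and the corresponding threshold for Gaussian sparse regression in [4]. Efficient decoders reach capacity with unequal powers or spatial coupling, for Gaussian [5], [6] or rotationally invariant [7] matrices; PSK values appear in [6]. With equal powers, the decoder of [7] stops at rate $\mathsf{SNR}/(1+\mathsf{SNR})$.

For deterministic matrices, average-case recovery theorems [8]–[10] allow $K$ of order $m/\log N$ but do not give the capacity constant. Short codes from such matrices are studied in [11]. Sharp universality is known for convex estimators and first-order methods in proportional regimes [12], [13]. Whether information-theoretic limits are also universal for structured matrices is asked in [14, Sec. 4.5.3], and we answer this in the SVC regime. Codes that are universal over MIMO channels have been built by lattice methods, with a constant gap [15] or from random ensembles [16].

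Our proof bounds two derivatives of the mutual information by the fraction of terms that the receiver cannot locate. Eliminating that fraction leaves a linear differential inequality. Integrating such derivatives follows area-theorem arguments [17], [18], and solving along characteristics is in the spirit of [19]. The difficult step is to show that unlocated terms make the transmitted *vector* hard to estimate. For a Gaussian matrix one averages over its entries. Here we rotate the phases of the terms instead.

Section II describes the code. Section III states and proves the results. Section IV treats specific codebooks and modulation, and Section V concludes.

## II. Sparse Vector Coding

Logarithms are natural and limits are as $m\to\infty$. We identify $\mathbb C^m$ with $\mathbb R^{2m}$ through $\langle v,v'\rangle=\Re(v^*v')$. Transposes, gradients and covariances are real. A sequence is *negligible* if it is $o((\log N)^{-p})$ for every $p$.

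### A. SVC Encoding and Transmission

A codebook $C=[c_1\cdots c_N]\in\mathbb C^{m\times N}$ with unit columns is *admissible* if:

- **(C1)** $N\ge m^{1+c}$ for a fixed $c>0$.
- **(C2)** $\|C\|^2\le(1+o(1))N/m$.
- **(C3)** For some negligible $\mu$ and some $\Delta=N^{o(1)}$, each $i$ has at most $\Delta$ *neighbors*, meaning indices $j$ with $|c_i^*c_j|>\mu$.

The case $\Delta=1$ is a bound on the maximum correlation. By increasing $\mu$, we may assume $\mu\ge e^{-\sqrt{\log N}}$.

Fix $R>0$ and put
$$K=\Big\lfloor \frac{Rm}{\log(N/m)}\Big\rfloor,\qquad \ell=\log\frac NK,\qquad a=\sqrt{\frac{2m}K}.$$
The Welch bound for $2m$ pairwise non-neighbors gives $\mu^2\ge1/(2m)$, so $1/m$ and $1/K$ are negligible. Also $\ell\asymp\log N$, $K\ell/m\to R$ and $a^2/\ell\to2/R$.

A packet $w$ consists of a $K$-subset $\{\omega_1,\dots,\omega_K\}$ of the columns and a $Q$-PSK phase for each. We assume $Q\ge2$ and $\log Q=o(\ell)$, so there are $e^{(R+o(1))m}$ packets. The transmitted and received vectors are
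$$x=a\sum_{j=1}^K e^{\mathrm i\theta_j}c_{\omega_j},\qquad y=Hx+z,\qquad z\sim\mathcal N(0,I_{2m}).$$
For a uniform packet, $\mathbb E|x|^2=\mathbb E|z|^2$. The channel $H$ is a complex $m\times m$ matrix with $\|H\|\le\Lambda$, where $\Lambda$ is fixed. Write
$$M=H^*H,\qquad \mathsf{SNR}=\tfrac1m\operatorname{tr}M,\qquad \mathcal C(H)=\tfrac1m\log\det(I+M).$$
Thus $\mathcal C(H)$ is the white-input capacity. We call $H$ *balanced* for $C$ if, for every fixed integer $p\geq 1$,
$$\frac1N\sum_i\Big|c_i^*M^pc_i-\frac1m\operatorname{tr}M^p\Big|\to0 .$$
The AWGN channel is balanced for every codebook. Every $H$ is balanced for the SORM matrix (Section IV-A).

### B. SVC Decoding

Label at least half of the packets by the binary strings of some length. The transmitter uses only the strings that satisfy $n_c$ affine parity checks. The check matrix is uniform among full-rank matrices, the syndrome is uniform, and both ends know them.

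The receiver lists the packets whose posterior probability, under the uniform prior on all packets, is at least $2^{-n_c/3}$. It outputs the listed packet that passes the checks, if there is exactly one.

## III. SVC Performance Analysis

We begin with two facts about admissible codebooks.

**Lemma 1.**

(a) For every $v$, at most $\Delta/\mu=e^{o(\ell)}$ columns satisfy $|c_i^*v|>\sqrt{2\mu}\,|v|$.

(b) There is a constant $\kappa$ such that, for $k\le K$ independent uniform indices and large $m$, the event
$$\mathcal G=\Big\{\textstyle\sum_{j\le k}|c_{\omega_j}^*v|^2\le\kappa|v|^2\text{ for all }v\Big\}$$
has probability at least $1-N^{-10}$.

*Proof:* See Appendix A. ∎

**Lemma 2.** Let $\mathcal U$ be the list of the $2N$ vectors $c_i,\mathrm ic_i$, and fix $\eta,\kappa'>0$. Let $\mathcal B$ be the set of matrices $B=\sum_{b,b'\in\mathcal U}\beta(b,b')\,bb'^{T}$ such that, for all $b$ and $v$,
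$$\sum|\beta|\le2K,\qquad \sum_{b'}|\beta(b,b')|\le2e^{-\eta\ell},\qquad \sum|\beta|\big(\langle b,v\rangle^2+\langle b',v\rangle^2\big)\le\kappa'|v|^2. \tag{1}$$
For some negligible $\epsilon$, the set $\mathcal B$ splits into at most $e^{\epsilon K}$ cells of squared Frobenius diameter at most $\epsilon K$.

*Proof:* See Appendix B. ∎

The main theorem determines the information carried by a uniform packet.

**Theorem 1.** If $C$ is admissible and $H$ is balanced for $C$, then
$$\min\{R,\mathcal C(H)\}-\frac{\pi^2\,\mathsf{SNR}}{3Q^2}-o(1)\ \le\ \frac{I(w;y)}m\ \le\ \min\{R,\mathcal C(H)\}+o(1).$$

The upper bound follows from the number of packets, and from (C2) with the Gaussian maximum-entropy bound. For the lower bound we may pass to a subsequence on which the spectral distribution of $M$ converges to some $\nu$. The case $\nu=\delta_0$ is trivial and is excluded. Define
$$\mathcal C(\alpha,s)=\int\log\Big(1+\frac{\alpha\sigma}s\Big)d\nu(\sigma),\qquad J(\alpha,s)=\int\frac{\sigma}{s+\alpha\sigma}\,d\nu(\sigma).$$
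Then $\partial_\alpha\mathcal C=J$ and $s\,\partial_s\mathcal C=-\alpha J$.

We first study a model with $k=\alpha K$ independent *terms* $(\omega_j,\theta_j)$, uniform on $\{1,\dots,N\}\times[0,2\pi)$. Put
$$x_j=aHe^{\mathrm i\theta_j}c_{\omega_j},\qquad u_j=\mathrm ie^{\mathrm i\theta_j}c_{\omega_j},\qquad Y=\sum_{j\le k}x_j+Z,\qquad W=Y-x_1,$$
where $Z\sim\mathcal N(0,sI)$. Note that $\partial Y/\partial\theta_j=aHu_j$. In Lemmas 3–7, $(\alpha,s)$ ranges over a fixed compact rectangle in $(0,1]\times(0,\infty)$, and all estimates are uniform there.

Let $\Omega=(sI+\alpha HH^*)^{-1}$ and $J_i=c_i^*H^*\Omega Hc_i$. By (C2), and by balance with polynomial approximation,
$$\mathbb E\,u_ju_j^T\preceq\frac{1+o(1)}{2m}I,\qquad \mathbb E\,YY^T\preceq(1+o(1))\Omega^{-1},\qquad \mathbb E|J_{\omega_1}-J|\to0. \tag{2}$$

Let $F_k$ be the negative log-density of $Y$, and let $I_k(s)$ be the mutual information between the terms and $Y$. Define
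$$G=F_k(Y)-F_{k-1}(W),\qquad g=G/\ell,$$
$$\rho=\nabla F_k(Y),\qquad d=\rho-\nabla F_{k-1}(W),\qquad r=\langle x_1,\rho\rangle/\ell.$$
Thus $G$ is the information density of term 1 and $Y$. We write $g_j$ for the analogue of $g$ for term $j$. Differentiating the density gives
$$\rho=\mathbb E[Z\mid Y]/s,\qquad \nabla^2F_k(Y)=I/s-\operatorname{Cov}(Z\mid Y)/s^2. \tag{3}$$
The definition of $G$, de Bruijn's identity and $\mathbb E\langle Y,\rho\rangle=2m$ give
$$I_k-I_{k-1}=\ell\,\mathbb Eg,\qquad -s\,\partial_sI_k=m-\tfrac s2\mathbb E|\rho|^2=\tfrac12k\ell\,\mathbb Er\ \ge0. \tag{4}$$

Let $\mathbb P^\otimes$ be the law under which term 1 and $Y$ are independent. Convexity and data processing for the $\chi^2$-divergence give $\mathbb E^\otimes e^{2G}\le e^{4\Lambda^2a^2/s}$. Hence any function $\varphi\ge0$ of term 1 and $Y$ satisfies
$$\mathbb E\varphi\le e^{O(\ell)}(\mathbb E^\otimes\varphi^2)^{1/2}. \tag{5}$$

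**Lemma 3.**

(a) For some constant $L_0$, both $\mathbb E(|r|-L_0)_+^2$ and $\mathbb E(|\partial_{\theta_1}g|-L_0)_+^2$ tend to zero.

(b) $\mathbb E(g-1)_+\to0$.

(c) $\mathbb E(\min\{1,J/R\}-g)_+\to0$.

*Proof:* (a) We have $\partial_{\theta_1}g=\langle\mathrm ix_1,\rho\rangle/\ell$. By (3) and Jensen's inequality, this variable and $r$ are sub-Gaussian under $\mathbb P^\otimes$, with variance proxy $O(1/\ell)$. Apply (5) to their tails.

(b) Let $n_i$ count the terms on column $i$, and let $\bar n_i=\mathbb E[n_i\mid Y]$. By exchangeability,
$$G=\log(N/k)+\log\bar n_{\omega_1}+G',$$
where $G'$ is the information density of $\theta_1$ and $Y$ given $\omega_1$. Now
$$\mathbb E\bar n_{\omega_1}=k^{-1}\sum_i\mathbb E\bar n_i^2\le k^{-1}\sum_i\mathbb En_i^2\le2.$$
The negative part of an information density has mean at most 1. So $\mathbb EG'_+\le1+\log(1+\Lambda^2a^2/2s)=o(\ell)$, which proves (b).

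(c) Fix a small $\varepsilon>0$ and put $v=\Omega x_1$, so that $\langle v,x_1\rangle=a^2J_{\omega_1}$. By (2) and Chebyshev's inequality, the event
$$\mathcal T=\{\langle v,Y\rangle\ge(1-\varepsilon)a^2J_{\omega_1},\ J_{\omega_1}\ge J-\varepsilon\}$$
has probability tending to one.

Under $\mathbb P^\otimes$, condition on $v$. Apply Lemma 1(a) to $H^*v$. Outside an event of probability $e^{-\ell+o(\ell)}$, no exceptional column occurs in $Y$. Each other column contributes a centered variable of size $O(a^2\sqrt\mu)=o(1)$ to $\langle v,Y\rangle$. By (2), the expectation of $e^{\langle v,Y\rangle}$ outside that event is therefore at most $\exp((1+o(1))a^2J_{\omega_1}/2)$. Hence
$$\mathbb P^\otimes(\mathcal T)\le e^{-\ell+o(\ell)}+e^{-(1-2\varepsilon-o(1))(J-\varepsilon)\ell/R}.$$
Finally, $\mathbb P(\mathcal T,G\le t)\le e^t\,\mathbb P^\otimes(\mathcal T)$ and $\mathbb Eg_-\le1/\ell$. Let $\varepsilon\to0$. ∎

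We next measure how $G$ depends on the other terms. For $l\ge2$, let
$$\iota_l=F_{k-1}(Y-x_l)-F_{k-2}(W-x_l)-G.$$
Then $G+\iota_l$ does not depend on term $l$. Also $\iota_l$ is the information density of terms 1 and $l$ given $Y$, so $\mathbb Ee^{-\iota_l}=1$. Since $t+e^{-t}-1\ge\frac13\min\{t^2,|t|\}$,
$$\mathbb E\min\{\iota_l^2,|\iota_l|\}\le3\,\mathbb E\iota_2. \tag{6}$$

Fix $0<\eta<1/10$ and $L\ge1$. Call $(k,s)$ *regular* if
$$\frac{\mathbb E\|\nabla^2F_k(Y)\|_F^2}m+\frac{\mathbb E|d|^2}\ell+\frac{K\,\mathbb E\iota_2}\ell+\frac{\mathbb E[|d|^2;\,g\ge1-5\eta]}{\eta\ell}\le L. \tag{7}$$

**Lemma 4.** For large $m$, the irregular points form a fraction $O(1/L)$ of the rectangle. The constant does not depend on $\eta$.

*Proof:* By Markov's inequality it suffices to bound the average of each nonnegative term in (7). The heat equation gives
$$\partial_s\mathbb E|\rho|^2=-\mathbb E\|\nabla^2F_k\|_F^2,\qquad \partial_s\mathbb E\Psi(G)=-\tfrac12\mathbb E\big[(\Psi'+\Psi'')(G)\,|d|^2\big].$$
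The first identity is in [20]. The second is the identity $\partial_s\int p\,\phi(q/p)=-\frac12\int p\,\phi''(q/p)|\nabla(q/p)|^2$ for two heat flows, with $\phi(t)=t\Psi(\log t)$.

Integrate in $s$. The bound $\mathbb E|\rho|^2\le2m/s$ handles the first term. The choice $\Psi(t)=t$, with $0\le\mathbb EG\le I_1=O(\ell)$, handles the second.

For the fourth term, take $\Psi$ smooth and convex, zero below $(1-6\eta)\ell$, and of slope one above $(1-5\eta)\ell$. By Lemma 3(b), $0\le\mathbb E\Psi(G)\le7\eta\ell$ for large $m$.

Finally, $\mathbb E\iota_2=(I_{k-1}-I_{k-2})-(I_k-I_{k-1})$. Its sum over $k$ is at most $I_1=O(\ell)$. ∎

Call term $j$ *hidden* if $g_j\le1-\eta$. The next lemma describes the Hessian of $F_k$ in the direction of a hidden term. Put $A=H^*\nabla^2F_k(Y)H$ and $A_{jl}=\langle u_j,Au_l\rangle$, with the same notation for other matrices. In Lemmas 5 and 6, constants may depend on $\eta$ and $L$.

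**Lemma 5.** At regular points,
$$\mathbb E\big[(J-A_{11})_+;\,g\le1-\eta\big]\to0,\qquad \mathbb E\big[\max_{l\ge2}|A_{1l}|;\,g\le1-\eta\big]\to0.$$

*Proof:* *Step 1: truncation.* By (3), $A=M/s-D$ with $D\succeq0$, and $\mathbb E\|D\|_F^2=O(m)$ by (7). Let $D'$ be the part of $D$ with eigenvalues above $\ell^3$. Then $\mathbb E\operatorname{tr}D'=O(m/\ell^3)$. Exchangeability and Lemma 1(b) give $\mathbb ED'_{11}=O(\ell^{-2})$.

For a fixed unit vector $u$, we have $\langle u,Du\rangle\le\mathbb E[\langle Hu,Z\rangle^2\mid Y]/s^2$, which has a bounded exponential moment. By (5), $\mathbb Ee^{c'D_{11}}\le e^{O(\ell)}$ for some $c'>0$. Thus $\mathbb E\max_lD_{ll}=O(\ell)$.

Since $|D'_{1l}|^2\le D'_{11}D_{ll}$, we obtain $\mathbb E\max_l|D'_{1l}|\to0$. It therefore suffices to prove the lemma for $A^\circ=A+D'$, whose norm is $O(\ell^3)$.

*Step 2: decoupling.* Let $\Pi$ be a random $k\times k$ matrix with absolute row and column sums at most one. Suppose that row $j$ vanishes unless term $j$ is hidden and $\mathcal G$ holds. Set
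$$B=\mathbb E\Big[\sum_{j,l}\Pi_{jl}u_ju_l^T\,\Big|\,Y\Big].$$
Expand $u_j$ in $c_{\omega_j}$ and $\mathrm ic_{\omega_j}$. The first and third conditions in (1) follow from the row and column sums and from $\mathcal G$. The posterior of term $j$ has density $e^{\ell g_j}$ with respect to its prior. So the conditional mean number of hidden terms on any one column is at most $ke^{(1-\eta)\ell}/N\le e^{-\eta\ell}$, which gives the second condition.

Let $T$ be the cell of Lemma 2 that contains $B$. It is a function of $Y$ with entropy at most $\epsilon K$. Put $\hat A=\mathbb E[A^\circ\mid T]$. Since $A^\circ-\hat A$ is orthogonal to functions of $T$,
$$|\mathbb E\langle A^\circ-\hat A,B\rangle_F|=O(\sqrt{m\epsilon K}).$$

We use two transport inequalities. A law at relative entropy $\delta$ from a $k$-fold product measure can be coupled to it with mean Hamming distance at most $\sqrt{k\delta/2}$ [21]. A law at relative entropy $\delta$ from $\mathcal N(0,sI)$ can be coupled to it with mean squared distance at most $2s\delta$ [22].

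Apply the first to the terms given $T$, and the second to $Z$ given $T$ and the terms. This produces a copy of the model, marked by tildes, that is independent of $T$. On average at most $\sqrt\epsilon K$ terms differ, and $\mathbb E|Z-\tilde Z|^2\le2s\epsilon K$. Lemma 1(b), applied to both copies, gives $\mathbb E|Y-\tilde Y|^2=o(m)$. Since $\|\hat A\|=O(\ell^3)$, we conclude that
$$\mathbb E\sum\Pi_{jl}A^\circ_{jl}=\mathbb E\sum\Pi_{jl}\langle\tilde u_j,\hat A\tilde u_l\rangle+\epsilon'K,\qquad\epsilon'\text{ negligible}. \tag{8}$$

*Step 3: off-diagonal entries.* On the permitted rows, take $\Pi_{jj}=0$ and $\Pi_{jl}=c''\ell^{-9}(A^\circ_{jl})^3$ for $l\ne j$. On $\mathcal G$ we have $\sum_l(A_{jl}^\circ)^2=O(\ell^6)$, so this choice is allowed for a small constant $c''$.

Condition on $T$ and $\tilde u_l$, and apply Lemma 1(a) to $\hat A\tilde u_l$. This shows that $\mathbb E\max_{j\ne l}|\langle\tilde u_j,\hat A\tilde u_l\rangle|$ is negligible. By (8), so is $\mathbb E[\sum_{l\ge2}(A^\circ_{1l})^4;\,g\le1-\eta,\ \mathcal G]$. The second claim follows.

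*Step 4: diagonal entries.* On the permitted rows, take $\Pi$ diagonal with $\Pi_{jj}=\mathbf 1\{A^\circ_{jj}<J\}$. By (8), it suffices to show that $\mathbb E(J-\langle u,\hat Au\rangle)_+\to0$, where $u$ is a copy of $u_1$ independent of everything else.

Let $q=Z/s-\Omega Y$. Then $\operatorname{Cov}(Z\mid Y)/s^2\preceq\mathbb E[qq^T\mid Y]$. Since $A^\circ\succeq A$,
$$\langle u,\hat Au\rangle\ge|Hu|^2/s-\mathbb E[\langle Hu,q\rangle^2\mid T,u].$$
We have $\mathbb E|q-\tilde q|^2=o(m)$. By (2), replacing $q$ with $\tilde q$ therefore changes the right side by $o(1)$ in $L^1$. But $\tilde q$ is independent of $(T,u)$, and (2) gives
$$\mathbb E\,\tilde q\tilde q^T\preceq I/s-\Omega+o(1)I.$$
So, up to $o(1)$ in $L^1$, the right side is at least $\langle Hu,\Omega Hu\rangle$. This has the law of $J_{\omega_1}$, and (2) finishes the proof. ∎

We now show that the information density of a hidden term has almost no curvature in its own phase. Write $\varphi^t$ for $\varphi$ with $\theta_1$ replaced by $\theta_1+t$. Fix $0<h\le\eta/(2L_0)$. By Lemma 3(a), the event
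$$\mathcal A=\Big\{\sup_{|t|\le h}|g^t-g|\le\eta\Big\}$$
has probability tending to one.

**Lemma 6.** At regular points, for every $\varepsilon>0$,
$$\limsup\ \mathbb P\big(g\le1-4\eta,\ |g^h-2g+g^{-h}|>\varepsilon\big)=O(h^{1/3}).$$
The constant depends on neither $h$ nor $\varepsilon$.

*Proof:* Let $\chi$ be a smooth cutoff, equal to one below $1-3\eta$ and zero above $1-2\eta$. For fixed $\lambda\ge0$, set
$$\xi=g^h-g,\qquad f=\mathbf 1_{\mathcal G}\,\chi(g)e^{\mathrm i\lambda\xi}.$$
In this proof, $\nabla$ is the gradient in $\theta'=(\theta_2,\dots,\theta_k)$. The operator $P_\tau$ averages over $\theta'\mapsto\theta'+\zeta$ with $\zeta\sim\mathcal N(0,\tau I)$. The aim is a regularity bound for $f$ that does not depend on $\lambda$.

*Step 1: the gradient.* For $l\ge2$ we have $\partial_lg=(a/\ell)\langle Hu_l,d\rangle$. Hence $\mathbb E[|\nabla g|^2;\mathcal G]=O(1)$ by (7). Write $\nabla f=U+V$, where
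$$U=\mathbf 1_{\mathcal G}\chi'(g)e^{\mathrm i\lambda\xi}\nabla g,\qquad V=\mathrm i\lambda f\,\nabla\xi.$$
Then $\mathbb E|U|\le\kappa_0$, with $\kappa_0$ independent of $\lambda$ and $h$.

Next, $\partial_l\xi=(a^2/\ell)\int_0^hA_{1l}^t\,dt$. On $\mathcal A\cap\{f\ne0\}$, term 1 is hidden along this whole arc, so Lemma 5 applies. The complement of $\mathcal A$ contributes $o(1)$ because $|V|$ is bounded in $L^2$. Thus $\mathbb E\|V\|_\infty\to0$.

*Step 2: smoothing.* Let $f_l$ be defined like $f$, with $G+\iota_l$ in place of $G$. It does not depend on $\theta_l$, so
$$\partial_lP_\tau f=\tau^{-1}\mathbb E_\zeta\big[\zeta_l\,(f-f_l)(\theta'+\zeta)\big],\qquad |f-f_l|=O_\lambda\big((|\iota_l|+|\iota_l^h|)/\ell\big).$$
Split $\iota_l$ and $\iota_l^h$ according to whether their modulus exceeds one. For fixed $\lambda$ and $\tau$, (6) and (7) give
$$|\partial_lP_\tau f|\le S_l+S_l',\qquad \mathbb E\|S\|_2^2=O(1/\ell),\qquad\mathbb E\|S'\|_1=O(1).$$
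In each coordinate, $|\partial_lP_\tau f|$ is at most $2|P_\tau U_l|$ or at most $2\|P_\tau V\|_\infty$. Therefore
$$|\nabla P_\tau f|\le2|P_\tau U|+\|S\|_2+\big(2\|P_\tau V\|_\infty\|S'\|_1\big)^{1/2}.$$
By Cauchy–Schwarz, $\limsup\mathbb E|\nabla P_\tau f|\le2\kappa_0$.

The Gaussian $L^1$ Poincaré inequality [23] bounds the mean absolute deviation of a function of $\zeta$ by $O(\sqrt\tau)$ times its mean gradient norm, in every dimension. Apply it for fixed $\theta'$, and then condition on $\theta'+\zeta$. This gives $\mathbb E|\varphi-P_{2\tau}\varphi|=O(\sqrt\tau)\,\mathbb E|\nabla\varphi|$. Hence
$$\mathbb E|f-P_\tau f|\le2\,\mathbb E|f-P_{\tau'}f|+\mathbb E|(1-P_\tau)P_{\tau'}f|\le O_\lambda(\sqrt{\tau'})+O(\sqrt\tau)+o(1).$$
Letting $m\to\infty$ and then $\tau'\to0$, we obtain $\limsup\mathbb E|f-P_\tau f|=O(\sqrt\tau)$, with a constant independent of $\lambda$.

*Step 3: rotation.* Let $\mathcal R$ add $h$ to every coordinate of $\theta'$. On the Fourier mode $n\in\mathbb Z^{k-1}$, the operators $\mathcal R$ and $P_\tau$ multiply by $e^{\mathrm ih\sum n_l}$ and $e^{-\tau|n|^2/2}$. Since the $n_l$ are integers, $|\sum n_l|\le|n|^2$. So $(\mathcal R-1)P_\tau$ has $L^2$ norm at most $h/\tau$. Taking $\tau=h^{2/3}$ gives
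$$\limsup\mathbb E|f-\mathcal Rf|=O(h^{1/3}).$$

The gradient of $g$ in $Z$ is $d/\ell$. The Gaussian Poincaré inequality and (7) therefore give $\mathbb E|f-\mathbb E_Zf|^2\to0$. The function $\mathbb E_Zf$ is unchanged when all $k$ phases are shifted together, so $\mathcal R\,\mathbb E_Zf=\mathbb E_Zf^{-h}$. It follows that $\limsup\mathbb E|f-f^{-h}|^2=O(h^{1/3})$.

On $\mathcal G\cap\mathcal A\cap\{g\le1-4\eta\}$,
$$|f-f^{-h}|=\big|e^{\mathrm i\lambda(g^h-2g+g^{-h})}-1\big|.$$
When the second difference exceeds $\varepsilon$ in modulus, the square of this quantity has average at least one over $\lambda\in[0,2/\varepsilon]$. Average over $\lambda$ and apply the reverse Fatou lemma. ∎

The last two lemmas give the estimate that replaces averaging over the codebook.

**Lemma 7.** Let $p_0=\mathbb P(g\le1-4\eta)$. At regular points,
$$\mathbb Er\ge 2Jp_0/R-O(\sqrt{L\eta})-o(1),$$
where the constant depends on neither $L$ nor $\eta$.

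*Proof:* Differentiating twice gives $\partial_{\theta_1}^2g=(a^2/\ell)A_{11}-r$. Let a bar denote the average over shifts $t$ with density $(h-|t|)_+/h^2$. Then $\mathbb E\bar r=\mathbb Er$ and
$$\bar r=\frac{a^2}\ell\,\overline{A_{11}}-\frac{g^h-2g+g^{-h}}{h^2}.$$
By Lemma 3(a), $\bar r$ is bounded in $L^2$. So the complement of $\mathcal A$ contributes $o(1)$, and the exceptional event of Lemma 6 contributes $O_{L,\eta}(h^{1/6})+o(1)$.

On $\mathcal A\cap\{g\le1-4\eta\}$, term 1 is hidden for all $|t|\le h$. Lemma 5 therefore gives
$$\mathbb E[\bar r;\,g\le1-4\eta]\ge2Jp_0/R-\varepsilon/h^2-O_{L,\eta}(h^{1/6})-o(1).$$

On $\mathcal A\cap\{g>1-4\eta\}$, we have $g^t\ge1-5\eta$ for all $|t|\le h$. The contribution of this event is at most, in modulus,
$$\mathbb E[|r|;\,g\ge1-5\eta]\le\frac{\Lambda a}\ell\,\mathbb E[|d|;\,g\ge1-5\eta]+\frac{\mathbb E|\langle x_1,\nabla F_{k-1}(W)\rangle|}\ell.$$
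The first summand is $O(\sqrt{L\eta})$ by (7). The second is $O(a/\ell)$ by (3), because $x_1$ and $W$ are independent. Let $m\to\infty$, then $\varepsilon\to0$, then $h\to0$. ∎

*Proof of Theorem 1:* At a regular point, (4), Lemma 3(c) and Lemma 7 give
$$R-\frac Km(I_k-I_{k-1})\le p_0(R-J)_++4\eta R+o(1),$$
$$-\frac sm\,\partial_sI_k\ge\alpha Jp_0-O(\sqrt{L\eta})-o(1).$$
Use the second inequality to eliminate $p_0$ from the first.

By (4), $0\le\frac Km(I_k-I_{k-1})\le\Lambda^2/s$ and $0\le-\frac sm\partial_sI_k\le1$. Along a subsequence, $I_{\lceil\alpha K\rceil}(s)/m$ therefore converges locally uniformly to a locally Lipschitz function $\mathcal I(\alpha,s)$. The two bounded quantities converge weakly to $\partial_\alpha\mathcal I$ and $-s\partial_s\mathcal I$.

By Lemma 4, the resulting inequality holds on each rectangle with an $L^1$ error of $O(1/L+\sqrt{L\eta})+o(1)$. Let $m\to\infty$, then $\eta\to0$, then $L\to\infty$. For $\mathcal E=\alpha R-\mathcal I$ we obtain
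$$\partial_\alpha\mathcal E\le\frac{(R-J)_+}{\alpha J}\,s\,\partial_s\mathcal E\quad\text{almost everywhere}. \tag{9}$$

The function $J$ decreases in both variables, and $\mathcal E(0,s)=0$. So (9) gives $\mathcal E\le0$ on $\{J\ge R\}$. On the open set $\{J<R\}$, use $\alpha$ and $\mathcal C(\alpha,s)-\alpha R$ as coordinates. Then (9) says that $\mathcal E$ is nonincreasing in $\alpha$ along each level curve of $\mathcal C(\alpha,s)-\alpha R$.

Put $\mathcal C_0=\mathcal C(1,1)$. The level curve through $(1,1)$ is $\mathcal C(\alpha,s)=\mathcal C_0-(1-\alpha)R$. It exists for all $\alpha\in(\alpha_*,1]$, where $\alpha_*=(1-\mathcal C_0/R)_+$. Follow it downward from $\alpha=1$. If it meets $\{J\ge R\}$, then $\mathcal E(1,1)\le0$. Otherwise $\mathcal E(1,1)\le\alpha R$ for every $\alpha>\alpha_*$, because $\mathcal I\ge0$. In either case,
$$\mathcal I(1,1)\ge\min\{R,\mathcal C_0\}.$$

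It remains to return to the actual code. Let $X,X'$ be coupled signals independent of $z$, and let $F$ be the negative log-density of $X+z$. Entropy is at most cross-entropy, and $\nabla^2F\preceq I$. Hence
$$I(X';X'+z)-I(X;X+z)\le\mathbb E\langle\nabla F(X+z),X'-X\rangle+\tfrac12\mathbb E|X'-X|^2. \tag{10}$$

First take $X'=\sum_{j\le K}x_j$, and obtain $X$ by replacing repeated indices with fresh ones. Then $\mathbb E|X'-X|^2\le4\Lambda^2a^2K^2/N=o(m)$. Since $\mathbb E|\nabla F|^2\le2m$, the loss in (10) is $o(m)$.

Next take $X=Hx$, and obtain $X'$ by adding to each phase an independent uniform variable on $[-\pi/Q,\pi/Q]$. This restores continuous phases. The conditional mean of $X'-X$ given $(X,z)$ is a negative multiple of $X$. Also
$$\mathbb E\langle\nabla F,X\rangle=2m-\mathbb E|\nabla F|^2\ge0.$$
So the first term in (10) is nonpositive. By (C2), the second is at most $(1+o(1))\,m\pi^2\mathsf{SNR}/(3Q^2)$. ∎

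We close the section with the block error rate (BLER).

**Theorem 2.** Let $C$ be admissible and $Q\to\infty$. Let $\mathcal H_m$ be a set of channels with $\|H\|\le\Lambda$ and $\mathcal C(H)\ge R$, such that every sequence $H_m\in\mathcal H_m$ is balanced. For some $n_c=o(m)$, the code of Section II-B has rate $R-o(1)$, and its BLER, averaged over the checks, tends to zero uniformly on $\mathcal H_m$. If $|\mathcal H_m|=e^{o(m)}$, the receiver need not know $H$.

*Proof:* By Theorem 1, the conditional entropy of $w$ given $y$ is at most some $E_m=o(m)$, uniformly on $\mathcal H_m$. Choose $n_c=o(m)$ with $n_c/(1+E_m)\to\infty$.

Since the syndrome is uniform, the transmitted string is uniform and independent of the check matrix. By Markov's inequality, it is missing from the list with probability $O(E_m/n_c)$. The list has at most $2^{n_c/3}$ members, and each wrong member passes the checks with probability at most $2^{-n_c}$.

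For unknown $H$, choose $n_c$ also so that $|\mathcal H_m|\le2^{n_c/3}$, and use the union of the lists. ∎

In particular, for any given channel, all but a vanishing fraction of the fixed choices of checks have vanishing BLER.

## IV. Implementation Issues

### A. Codebook Design

*SORM matrix.* Let $m=2^p$. Up to column signs, the matrix in [1, Sec. V-A] has columns
$$m^{-1/2}(-1)^{\sum_{i<j}P_{ij}t_it_j+b\cdot t},\qquad t\in\mathbb F_2^p,$$
where $b\in\mathbb F_2^p$ and $P$ is binary and symmetric with zero diagonal. It is a union of orthonormal bases with $N=2^{p(p+1)/2}$, so (C1) and (C2) hold.

Two columns have correlation at most $2^{-\operatorname{rank}(P+P')/2}$ [24, Ch. 15]. At most $2^{2p\sqrt p}$ binary matrices have rank at most $\sqrt p$. Hence (C3) holds with $\mu=2^{-\sqrt p/2}$ and $\Delta=m2^{2p\sqrt p}$.

The second-order Reed–Muller code has dual distance 8. For a random column, products of two distinct entries are therefore centered and uncorrelated. So $c_\omega^*Dc_\omega$ has mean $\operatorname{tr}D/m$ and variance at most $2\|D\|^2/m$, for every Hermitian $D$. Thus every $H$ of bounded norm is balanced.

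*Mutually unbiased bases.* A union of at least $m^c$ such bases is admissible with $\mu=m^{-1/2}$ and $\Delta=1$. Traceless matrices that are diagonal in different bases are orthogonal. Hence $\sum_i(c_i^*Dc_i)^2\le\|D\|_F^2$ for traceless Hermitian $D$, and again every $H$ of bounded norm is balanced.

*Constant-modulus codebooks.* For these, every diagonal $H$ is balanced. This covers the diagonal Rayleigh model analyzed in [1], with gains known at the receiver. Clipping the gains at $\Lambda$ degrades the channel, and letting $\Lambda\to\infty$ recovers the ergodic capacity.

### B. High-order Modulation

For fixed $Q$, Theorem 1 bounds the loss explicitly. With 16-PSK on the AWGN channel at 0 dB, the asymptotic loss is at most $\pi^2/768$ nats, which is below 2% of capacity.

In [1] the nonzero values are fixed in advance. To match this, assign one $Q$-PSK phase to each column and give the table to the receiver. For a random table, this side information can only reduce the conditional entropy of the support. So when $Q\to\infty$ and $R\le\mathcal C(H)$, that entropy is $o(m)$ for all but a vanishing fraction of tables.

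## V. Conclusion

We have shown that tightness and low correlation are enough for equal-power SVC to reach the Gaussian capacity. The SORM codebook reaches the white-input capacity of every linear channel of bounded gain.

The result has three limits. It is asymptotic and gives no guarantee at the packet sizes simulated in [1]. The decoder takes exponential time. Exact capacity is proved only when $Q\to\infty$, and we do not know whether a fixed alphabet such as QPSK suffices.

## Appendix A: Proof of Lemma 1

(a) Among the columns in question, choose a maximal set of pairwise non-neighbors, of size $n$. Its Gram matrix has norm at most $1+n\mu$. Hence $2\mu n\le1+n\mu$, so $n\le1/\mu$. Every column in question is a neighbor of a chosen one.

(b) We use Tropp's bound [8]. Let $B$ be an $N\times N$ Hermitian matrix with zero diagonal, and let $P$ keep each coordinate independently with probability $\delta$. For $q=2\log N$,
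$$(\mathbb E\|PBP\|^q)^{1/q}=O\big(q\max|B_{ij}|+\sqrt{\delta q}\,\|B\|_{1\to2}+\delta\|B\|\big),$$
where $\|B\|_{1\to2}$ is the largest column norm.

Take $\delta=2K/N$, and let $B$ be $C^*C$ with all entries between neighbors set to zero. Then $\max|B_{ij}|\le\mu$, $\|B\|_{1\to2}\le\|C\|$ and $\|B\|\le\|C\|^2+\Delta$. The bound is $O(1)$, so $\|PBP\|=O(1)$ except with probability $N^{-12}$.

The set of drawn indices can be coupled to lie inside the kept set, except with probability $e^{-K/4}$. For a large constant $n$, the probability that some column has $n$ draws among its neighbors is at most $N(K\Delta/N)^n\le N^{-12}$. Outside these events, every multiplicity is below $n$, and the Gram matrix of the distinct drawn columns has norm at most $\|PBP\|+n$. ∎

## Appendix B: Proof of Lemma 2

We use Maurey's sampling method. Given $B\in\mathcal B$, draw $n=\lceil K\sqrt\mu\rceil$ independent matrices. Each equals $2K\operatorname{sgn}\beta(b,b')\,bb'^T$ with probability $|\beta(b,b')|/2K$, and zero otherwise. Let $\hat B$ be their mean.

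Fix $v,v'\in\mathcal U$. Pair one sample with $vv'^T$, and replace the result by zero if the columns of $b$ and $v$ are neighbors. By (1), this variable is bounded by $2K\mu$ and has second moment at most $2\kappa'K\mu^2$. Its mean is within $4\Delta e^{-\eta\ell}$ of $\langle v,Bv'\rangle$.

Bernstein's inequality and a union bound over the $4N^2$ pairs yield a sample for which
$$|\langle v,(B-\hat B)v'\rangle|\le\epsilon_0:=O(\ell\sqrt\mu+\Delta e^{-\eta\ell}).$$
This holds for every $v'$ and for every $v$ other than the at most $2n\Delta$ neighbors of sampled vectors $b$.

Assign such a sample to each $B$, and group the matrices by their sample. There are at most $(8N^2+1)^n=e^{O(n\ell)}$ cells. By (1) and Cauchy–Schwarz, $|\langle v,Bv'\rangle|\le\kappa'$ for all $v,v'\in\mathcal U$. So two matrices in the same cell satisfy
$$\|B_1-B_2\|_F^2=\sum_{v,v'}(\beta_1-\beta_2)(v,v')\langle v,(B_1-B_2)v'\rangle\le8K\epsilon_0+16\kappa'n\Delta e^{-\eta\ell}.$$
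Both this bound and $n\ell$ are negligible multiples of $K$. ∎
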